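\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^{p-1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\vect}{vec}

\title{\bf A short proof of asymptotic normality in unconditional regression for multivariate quantiles, M-quantiles and expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the asymptotic linear representation and the normal limit of the unconditional partial effect estimator of Merlo, Petrella, Salvati and Tzavidis (2024). The difference quotient of the estimating function extends to a compact cylinder, on which its mean never vanishes. One application of the uniform law of large numbers then yields the consistency, the rate and the Bahadur representation of the sample M-quantile together. The same law controls the regression step when the tuning constant is positive, and a truncation does so when it is zero. No convexity, entropy bound or chaining is used, and no moment condition is added.
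\end{abstract}

\noindent{\it Keywords:} Bahadur Representation, Difference Quotient, M-estimation, RIF Regression, Uniform Law of Large Numbers

\section{Introduction}

Many questions in applied work concern the effect of covariates on the marginal distribution of an outcome. Firpo et al.\ (2009) showed that such effects can be estimated by regressing a Recentered Influence Function (RIF) on the covariates. Merlo et al.\ (2024) carried the method over to vector outcomes, using the multivariate M-quantiles of Breckling et al.\ (2001) and Kokic et al.\ (2002). These depend on a tuning constant $c$ and range from quantiles ($c=0$) to expectiles ($c=\infty$). The main theorem of Merlo et al.\ (2024), their Theorem 3, states that the resulting estimator of the Unconditional M-Quantile Partial Effect (UMQPE) is asymptotically linear and normal. It rests on a Bahadur representation for the sample M-quantile, their Theorem 2.

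Two features of the problem block the usual short arguments. First, the estimating function is in general not a gradient. The convexity methods available for spatial quantiles (Niemiro 1992; Chaudhuri 1996; Konen and Paindaveine 2022) therefore do not apply. Second, for $c=0$ it is discontinuous at every observation, and its derivative is unbounded nearby. This rules out a direct Taylor expansion of the sample equation, as well as the Lipschitz theorem for Z-estimators (van der Vaart 1998, Theorem 5.21). The general theory of nonsmooth equations proceeds by proving consistency, then stochastic equicontinuity, then a rate, and only then the expansion. Equicontinuity is obtained there from a multiscale subdivision of the parameter space (Huber 1967) or from entropy bounds and chaining (Pakes and Pollard 1989). Z-estimator theory is also the route taken by Merlo et al.\ (2026) for the related M-extremiles.

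The closest precedent for our argument is Theorem 7.3 of Newey and McFadden (1994). It derives equicontinuity from almost sure differentiability at the true parameter and a dominated remainder. That result is local, so consistency must be proved separately. Moreover, for bivariate quantiles its domination condition can fail in the regression step under the assumptions of Merlo et al.\ (2024). Dimension two is known to need special care for geometric quantiles as well (Chaudhuri 1996; Shin and Oh 2025).

Our contribution is to combine the dominated difference quotient with a compactification at infinity, a device that goes back to the consistency proofs of Wald (1949) and Huber (1967). The four stages above then become a single step. The regression step follows from the same quotient when $c>0$, and from a truncation at distance of order $n^{-1/2}$ when $c=0$. The only limit theorems taken as known are the ordinary law of large numbers and central limit theorem. The original proofs are in a supplement that we could not consult, and we know of no other proof written for these theorems. Our comparison is therefore with the general methods just described.

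Section \ref{sec:pre} fixes notation and recalls the uniform law of large numbers. Section \ref{sec:met} defines the estimators and states the theorems. Section \ref{sec:ex} contains an example on identification and Section \ref{sec:con} some closing comments. Complete proofs follow in the Supplementary Materials at the end of this paper.

\section{Notation and preliminary results}\label{sec:pre}

Let $Y\in\R^p$ be the response and $X\in\R^k$ the covariates. We write $|\cdot|$ for Euclidean and operator norms, $\Sp$ for the unit sphere and a prime for transposition. For a function $f$ of $(Y,X)$, $Pf$ is its mean and $P_nf$ its average over an i.i.d.\ sample of size $n$. When $f$ depends on an estimated parameter, the estimate is substituted after taking the mean. All functions are jointly Borel, so suprema are measurable on the completed probability space.

The following lemma is classical (Tauchen 1985; Newey and McFadden 1994, Lemma 2.4). We include its proof to show that it conceals no work.

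\begin{lemma}\label{lem}
Let $T$ be a compact metric space, and let the functions $f_t$, $t\in T$, be bounded in norm by one integrable function. Suppose that, for each fixed $t_0$, the map $t\mapsto f_t$ is almost surely continuous at $t_0$. Then $t\mapsto Pf_t$ is continuous and $\sup_t|(P_n-P)f_t|\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. By dominated convergence, each $t$ has an open neighborhood $U_t$ such that $\omega_t=\sup_{s\in U_t}|f_s-f_t|$ has mean below $\varepsilon$. This gives continuity. Cover $T$ by finitely many $U_{t_j}$. The supremum in the statement is at most $\max_j\{|(P_n-P)f_{t_j}|+(P_n+P)\omega_{t_j}\}$, whose almost sure limit is at most $2\varepsilon$.
\end{proof}

\section{Methodology}\label{sec:met}

Fix a level $\tau\in(0,\frac12]$, a direction $u\in\Sp$ and a constant $c\in[0,\infty]$. Put $\zeta=1-2\tau\in[0,1)$ and $e(r)=r/|r|$, and define
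\begin{equation}\label{eq:psi}
\psi(r)=\{1-\zeta u'e(r)\}\Psi(r),\qquad
\Psi(r)=\begin{cases} r/\max(c,|r|), & c<\infty,\\ r, & c=\infty,\end{cases}
\end{equation}
with $e(0)=\Psi(0)=0$. Here $\Psi$ is Huber's function, rescaled in the expectile limit. The factor in braces is the weight $\eta_\delta$ of Merlo et al.\ (2024) at $\delta=1$, the value they fix throughout.\footnote{The second branch of their displayed weight has $1-\cos\varphi$ where $1+\cos\varphi$ is meant. As printed, it would give the constant weight $2\tau$ for $p=1$, instead of the weight $1-\zeta\,\mathrm{sgn}(r)$ that they state.}

Write $\psi_\theta=\psi(Y-\theta)$. The multivariate M-quantile $\theta_0$ is defined as the solution of
\begin{equation}\label{eq:pop}
P\psi_\theta=0.
\end{equation}
This definition presupposes that there is only one solution; Remark \ref{rem:roots} covers the case of several. The Jacobian $J(r)$ of $\psi$ exists and is continuous outside the closed null set $\{r=0\}\cup\{|r|=c\}$. The influence function and the RIF are given by
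\[
M(\theta)=\E[J(Y-\theta)],\qquad IF(y;\theta)=M(\theta)^{-1}\psi(y-\theta),\qquad RIF(y;\theta)=\theta+IF(y;\theta).
\]

\subsection{Estimation}

In the first step, let $\hth$ be any statistic satisfying
\begin{equation}\label{eq:est}
P_n\psi_{\hth}=o_p(n^{-1/2}).
\end{equation}
Every exact solution of the sample equation qualifies. For the second step, set $\widehat\Omega=P_n[XX']$, $\Omega=P[XX']$ and
\[
\widehat\beta(\theta)=\widehat\Omega^{-1}P_n[X\,IF(Y;\theta)'],\qquad
\beta(\theta)=\Omega^{-1}P[X\,IF(Y;\theta)'].
\]
The estimator is $\widehat\alpha=\widehat\beta(\hth)$. Its target is $\alpha=\beta(\theta_0)$, which is the UMQPE when the RIF regression is linear.

Two conventions are taken over from Merlo et al.\ (2024). The matrix $M(\cdot)$ is the population one, and the asymptotic result is stated for the regression of the IF. Regressing the RIF only adds $\hth{}'$ to the intercept row, and Theorem \ref{th:one} expands that term.

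\subsection{Asymptotic properties}

We work under the six conditions of Merlo et al.\ (2024), which may be put as follows.
\begin{enumerate}
\item[(A1)] $Y$ has a Lebesgue density that is bounded on compact sets.
\item[(A2)] The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$.
\item[(A3)] $P|\psi_\theta|<\infty$ for every $\theta$.
\item[(A4)] $P|\psi_\theta|^2<\infty$ for $\theta$ near $\theta_0$.
\item[(A5)] $M=M(\theta_0)$ is nonsingular.
\item[(A6)] $\Omega$ is finite and nonsingular.
\end{enumerate}
Their version of A5 asks for positive definiteness, which we do not need. We begin with the first step, their Theorem 2.

\begin{theorem}\label{th:one}
Under A1--A5,
\[
\sqrt n(\hth-\theta_0)=M^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(Y_i-\theta_0)+o_p(1)
\ \overset{d}{\to}\ \mathcal N\big(0,\,M^{-1}D(M^{-1})'\big),
\]
where $D=P[\psi_{\theta_0}\psi_{\theta_0}']$.
\end{theorem}
\begin{proof}
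This is proved in part S2 of the Supplementary Materials.
\end{proof}

The transpose in the covariance is needed because $M$ need not be symmetric. To state the main theorem, their Theorem 3, let $B$ be the derivative of $\vect\beta(\theta)$ at $\theta_0$, and put
\[
z=IF(Y;\theta_0)-\alpha'X,\qquad S=BM^{-1}\psi(Y-\theta_0)+\vect(\Omega^{-1}Xz').
\]
Let $S_i$ be the value of $S$ at $(Y_i,X_i)$. The conclusion is written in terms of $B$ and $\E[SS']$, so, as in the original statement, it is understood that this derivative and this expectation exist.

\begin{theorem}\label{th:two}
Under A1--A6,
\[
\sqrt n\,\vect(\widehat\alpha-\alpha)=\frac1{\sqrt n}\sum_{i=1}^nS_i+o_p(1)
\ \overset{d}{\to}\ \mathcal N\big(0,\,\E[SS']\big).
\]
\end{theorem}
\begin{proof}
This is proved in part S3 of the Supplementary Materials.
\end{proof}

The proof does not use linearity of the RIF regression. When linearity holds and $c<\infty$, the vector $\alpha'X=\E[IF(Y;\theta_0)\mid X]$ is bounded, so $\E[SS']$ is automatically finite. Joint normality over finitely many directions follows by stacking the expansions. The next two remarks, proved in part S4, cover situations just outside the statements.

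\begin{remark}\label{rem:roots}
If $\theta_0$ is one of several solutions of \eqref{eq:pop}, both theorems hold for every $\hth$ that satisfies \eqref{eq:est} and converges in probability to $\theta_0$. This convergence is also necessary for the conclusion of Theorem \ref{th:one}.
\end{remark}

\begin{remark}\label{rem:uni}
For $p=1$ and $c=0$ we have $J=0$ almost everywhere, so A5 excludes this case. The usual influence function of a quantile corresponds instead to $M(\theta)=2f_Y(\theta)$, where $f_Y$ is the density of $Y$. With that definition, both theorems hold when $f_Y$ is continuous and positive at $\theta_0$.
\end{remark}

\section{Example}\label{sec:ex}

We show that uniqueness in \eqref{eq:pop} cannot be deduced from A1--A5, so that it has to be read as part of the definition of $\theta_0$. Take $p=2$, $c=0$, $u=(1,0)'$ and $\tau=0.10$. Let $Y$ have mass $1/7$ at $(-2,0)'$ and mass $3/7$ at each of $(0,\pm1)'$. For $\theta=(x,0)'$ with $-2<x<0$, put $t=-x/\sqrt{1+x^2}$. The second coordinate of $P\psi_\theta$ is zero by symmetry, and the first is
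\[
\tfrac67\,t\big(1-\tfrac45t\big)-\tfrac9{35}=-\tfrac{24}{35}\big(t-\tfrac12\big)\big(t-\tfrac34\big).
\]
There are thus solutions at $t=\frac12$ and $t=\frac34$. At both, $M(\theta)$ is diagonal by symmetry. Its first diagonal entry is positive at $t=\frac12$ and negative at $t=\frac34$. Its second is positive at both, because
\[
J_{22}(r)=\{(1-\zeta e_1)e_1^2+\zeta e_1e_2^2\}/|r|,\qquad (e_1,e_2)'=e(r),
\]
and $e_1\in\{-1,t\}$ at the three atoms.

Now spread each atom uniformly over a small disc of common radius. Near the two solutions this is a small $C^1$ perturbation, so both persist, with the same signs in $M(\theta)$. Then A1--A5 hold at the first solution, even with $M$ positive definite. Near the second, $P_n\psi_\theta$ converges to $P\psi_\theta$ in $C^1$. By the inverse function theorem, the sample equation therefore has exact solutions that converge to the second one.

\section{Conclusions}\label{sec:con}

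The limit theory of the UMQPE estimator requires little beyond the law of large numbers. Nonsingularity of $M$, uniqueness of $\theta_0$ and positivity of the weight together express a single fact: the mean difference quotient has no zero on a compact cylinder. Like the original theorem, our result concerns a fixed tuning constant and the population matrix $M(\cdot)$. Choosing $c$ from the data, or replacing $M(\cdot)$ by a sample average, introduces further estimation error that is not studied here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}

Translate $Y$ so that $\theta_0=0$, and put $\Delta_\theta=\psi_\theta-\psi_0$. The letter $C$ denotes constants that do not depend on $n$. In S1--S3, $c=0$ entails $p\ge2$, because of A5.

\subsection*{S1. A bound on the increments}

Let $c<\infty$ and $r\ne0$, and write $d=\max(c,|r|)$ and $\tilde d=\max(c,|r-\theta|)$. Then
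\[
d\,\{\Psi(r)-\Psi(r-\theta)\}=\theta+(\tilde d-d)\Psi(r-\theta)
\]
has norm at most $2|\theta|$. The case $c=0$ is the classical inequality $|e(r-\theta)-e(r)|\le2|\theta|/|r|$. Since the weight in \eqref{eq:psi} lies in $(0,2)$, it follows that
\begin{equation}\label{eq:lip}
|\psi(r-\theta)-\psi(r)|\le L(r)|\theta|,\qquad
L(r)=\begin{cases}6/\max(c,|r|),&c<\infty,\\4,&c=\infty.\end{cases}
\end{equation}
In particular $|J|\le L$. If $c>0$, then $L$ is bounded. If $p\ge2$, A1 gives
\begin{equation}\label{eq:ball}
\Pr(|Y-\theta|\le x)\le Cx^2\qquad(x>0,\ |\theta|\le1).
\end{equation}
In either case $\sup_{|\theta|\le1}\E[L(Y-\theta)^{3/2}]<\infty$. So $L(Y)$ is integrable and, by uniform integrability, $M(\theta)\to M$ as $\theta\to0$.

\subsection*{S2. Proof of Theorem \ref{th:one}}

Let $\rho(s)=\min(s,1)$ if $c<\infty$, and $\rho(s)=s$ if $c=\infty$. On the compact cylinder $T=[0,\infty]\times\Sp$ define
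\[
q_{s,v}=\begin{cases}
-J(Y)v,&s=0,\\
\Delta_{sv}/\rho(s),&0<s<\infty,\\
-(1+\zeta u'v)v-\psi_0\ind\{c<\infty\},&s=\infty.
\end{cases}
\]
This function of $(s,v)$ is continuous at $(0,v)$ if $\psi$ is differentiable at $Y$, at an interior point $(s,v)$ if $Y\ne sv$, and at $(\infty,v)$ always. By \eqref{eq:lip}, and since $|\psi|\le2$ for finite $c$, it is bounded by $L(Y)+4$. Lemma \ref{lem} therefore applies.

In the three cases, $Pq_{s,v}$ equals
\[
-Mv,\qquad P\psi_{sv}/\rho(s),\qquad -(1+\zeta u'v)v.
\]
These are nonzero by A5, by uniqueness of $\theta_0$, and because $\zeta<1$, respectively. By compactness and Lemma \ref{lem}, there is $\kappa>0$ such that $\inf_T|P_nq_{s,v}|\ge\kappa$ with probability tending to one.

Write $\hth=\hat s\hat v$ with $\hat s=|\hth|$ and $\hat v\in\Sp$. Equation \eqref{eq:est} reads
\begin{equation}\label{eq:key}
\rho(\hat s)\,P_nq_{\hat s,\hat v}=-P_n\psi_0+o_p(n^{-1/2}).
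\end{equation}
The right side is $O_p(n^{-1/2})$ by A4. Hence so is $\rho(\hat s)$, and so is $\hat s$. Uniform convergence and the uniform continuity of $Pq$ now give $P_nq_{\hat s,\hat v}=-M\hat v+o_p(1)$. Thus \eqref{eq:key} becomes $M\hth=P_n\psi_0+o_p(n^{-1/2})$, and the central limit theorem completes the proof. \qed

\subsection*{S3. Proof of Theorem \ref{th:two}}

\emph{Step 1.} We show that, for each coordinate $W$ of $X$,
\begin{equation}\label{eq:equi}
(P_n-P)[W\Delta_{\hth}]=o_p(n^{-1/2}).
\end{equation}
If $c>0$, then $q$ is bounded. Apply Lemma \ref{lem} to $Wq$ and multiply by $\rho(\hat s)=O_p(n^{-1/2})$.

If $c=0$, fix $K>0$ and put $a=2K/\sqrt n$, $m=\min(1,a/|Y|)$ and $J_a=J(Y)\ind\{|Y|>a\}$. For $|\theta|\le a/2$,
\[
a|J_a|\le6m,\qquad |\Delta_\theta+J_a\theta|\le Cm^2.
\]
The first bound follows from $|J|\le L$. The second holds for $|Y|\le a$ because $|\Delta_\theta|\le4$. For $|Y|>a$ it is Taylor's formula: $\psi$ is smooth off the origin and homogeneous of degree zero, so its second derivatives are $O(|Y|^{-2})$ on the segment from $Y$ to $Y-\theta$. Bound the linear part by its standard deviation and the remainder by its mean, and then use the Cauchy--Schwarz inequality:
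\begin{align*}
\sqrt n\,\E\sup_{|\theta|\le K/\sqrt n}\big|(P_n-P)[W\Delta_\theta]\big|
&\le C\big(P[W^2m^2]\big)^{1/2}+C\sqrt n\,P[|W|m^2]\\
&\le C\big(P[W^2m]\big)^{1/2}\big\{1+(nP[m^3])^{1/2}\big\}.
\end{align*}
Here $P[W^2m]\to0$ by dominated convergence, while \eqref{eq:ball} gives
\[
P[m^3]=\int_0^13x^2\Pr(|Y|<a/x)\,dx\le Ca^2=O(1/n).
\]
Since $K$ is arbitrary and $\hth=O_p(n^{-1/2})$, this proves \eqref{eq:equi}.

\medskip\noindent
\emph{Step 2.} With probability tending to one, $\widehat\Omega$ and $M(\hth)$ are invertible. Put $N(\theta)=(M(\theta)^{-1})'$. Subtracting the population normal equations from the sample ones gives
\[
H(\theta):=\widehat\Omega\{\widehat\beta(\theta)-\beta(\theta)\}=(P_n-P)[X\psi_\theta']\,N(\theta)-(\widehat\Omega-\Omega)\beta(\theta).
\]
Consequently,
\begin{align*}
H(\hth)-H(0)={}&(P_n-P)[X\Delta_{\hth}']\,N(\hth)-(\widehat\Omega-\Omega)\{\beta(\hth)-\beta(0)\}\\
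&+(P_n-P)[X\psi_0']\,\{N(\hth)-N(0)\}.
\end{align*}
The first term is $o_p(n^{-1/2})$ by \eqref{eq:equi}. The second is $o_p(1)\,O_p(n^{-1/2})$, since $\beta$ is differentiable at $0$. For $c<\infty$ the third is $O_p(n^{-1/2})\,o_p(1)$, since $\psi$ is bounded and $M(\theta)\to M$.

For $c=\infty$ the third term is $o_p(1)\,O_p(n^{-1/2})$. Indeed, $X\psi_0'$ is integrable by A4 and A6, and $J=(1-\zeta u'e)I-\zeta eu'(I-ee')$ is a polynomial in $e=e(r)$, so
\[
|M(\theta)-M|\le C\,\E|e(Y-\theta)-e(Y)|=O(|\theta|).
\]
The last expectation is at most $2|\theta|\,\E[|Y|^{-1}]$ if $p\ge2$, and at most $2\Pr(|Y|\le|\theta|)$ if $p=1$.

Finally, $H(0)=P_n[Xz']$. The matrix $Xz'$ has mean zero, and it is square integrable because $S$ and $\psi_0$ are. Therefore
\begin{align*}
\vect(\widehat\alpha-\alpha)&=\vect\{\beta(\hth)-\beta(0)\}+\vect\{\widehat\Omega^{-1}H(\hth)\}\\
&=B\hth+P_n\vect(\Omega^{-1}Xz')+o_p(n^{-1/2}).
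\end{align*}
By Theorem \ref{th:one} this is $P_nS+o_p(n^{-1/2})$, and the central limit theorem applies. \qed

\subsection*{S4. Proofs of the remarks}

This part is not needed for the two theorems.

\medskip\noindent
\emph{Remark \ref{rem:roots}.} By A5 and continuity, $Pq$ has no zero on $[0,s_0]\times\Sp$ for some $s_0>0$. By consistency, $\hat s\le s_0$ with probability tending to one. Use this smaller cylinder in S2; nothing else changes. \qed

\medskip\noindent
\emph{Remark \ref{rem:uni}.} By reflection we may take $u=1$. Then $P\psi_\theta=2\{\tau-F_Y(\theta)\}$, and $P_n\psi_\theta$ is the same expression in the empirical distribution function, up to $O(1/n)$. The Glivenko--Cantelli theorem gives $\hth\to0$ in probability.

Let $W$ be square integrable and let $\sigma_i$ be independent random signs. The symmetrization inequality (van der Vaart and Wellner 1996, Lemma 2.3.1) states that
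\[
\E\sup_{|\theta|\le\varepsilon}\big|(P_n-P)[W\Delta_\theta]\big|\le\frac2n\,\E\sup_{|\theta|\le\varepsilon}\Big|\sum_{i=1}^n\sigma_iW_i\Delta_\theta(Y_i)\Big|.
\]
Condition on the data. As $\theta$ moves from $0$ to $\pm\varepsilon$, the last sum runs through the partial sums of the independent centered terms $\mp2\sigma_iW_i$, in the order in which the $Y_i$ are passed. At $\theta=Y_i$ it lies between two consecutive partial sums. By Doob's $L^2$ inequality, the right side is at most $Cn^{-1/2}(P[W^2\ind\{|Y|\le\varepsilon\}])^{1/2}$. Since $\varepsilon$ is arbitrary and $\hth$ is consistent, \eqref{eq:equi} follows.

Take $W=1$ and use $P\Delta_\theta=-M\theta+o(\theta)$. This gives $\{M+o_p(1)\}\hth=P_n\psi_0+o_p(n^{-1/2})$, which proves Theorem \ref{th:one}. Step 2 of S3 then proves Theorem \ref{th:two}. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

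Breckling, J., P. Kokic and O. L\"ubke (2001). A note on multivariate M-quantiles. \emph{Statistics \& Probability Letters} 55, 39--44.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{Journal of the American Statistical Association} 91, 862--872.

Firpo, S., N. M. Fortin and T. Lemieux (2009). Unconditional quantile regressions. \emph{Econometrica} 77, 953--973.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 1, 221--233.

Kokic, P., J. Breckling and O. L\"ubke (2002). A new definition of multivariate M-quantiles. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 15--24. Birkh\"auser.

Konen, D. and D. Paindaveine (2022). Multivariate $\rho$-quantiles: a spatial approach. \emph{Bernoulli} 28, 1912--1934.

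Merlo, L., V. Bignozzi, L. Petrella and N. Salvati (2026). Multivariate M-extremiles. arXiv:2610.25492.

Merlo, L., L. Petrella, N. Salvati and N. Tzavidis (2024). Unified unconditional regression for multivariate quantiles, M-quantiles, and expectiles. \emph{Journal of the American Statistical Association} 119, 2154--2165. Theorem numbers and formulas are quoted from arXiv:2308.00769.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Volume IV, Chapter 36. Elsevier.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. \emph{Annals of Statistics} 20, 1514--1533.

Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

Shin, H.-Y. and H.-S. Oh (2025). A data-based notion of quantiles on Hadamard spaces. arXiv:2506.12534.

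Tauchen, G. (1985). Diagnostic testing and evaluation of maximum likelihood models. \emph{Journal of Econometrics} 30, 415--443.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\endgroup
\end{document}
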